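# Hardness of evaluating scaling functions and wavelet density estimators to high precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet density estimator of Ramírez and Vidakovic for stratified size-biased data is computed by the Daubechies–Lagarias algorithm, that is, by long matrix products. We determine when these products can be avoided. Consider a continuous, compactly supported orthonormal scaling function with a real algebraic filter. If it is the four-tap Daubechies function, $n$ digits of its translates can be computed by threshold circuits of constant depth and polynomial size. In every other case the task is equivalent, under nonuniform reductions by such circuits, to multiplying $n$ arbitrary $3\times3$ integer matrices. The lower bound applies even to methods that succeed on only a fixed positive fraction of the arguments. It extends to the coefficients of the estimator on a random sample, for a fixed design with positive analytic biasing functions.

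**Key words:** Size-biased data; Wavelet density estimation; Daubechies–Lagarias algorithm; Circuit complexity.

## 1 Introduction

In a stratified size-biased sample, the observations of stratum $m$ have density

$$f_m^Y(y)=\frac{g_m(y)f^X(y)}{\mu_m},$$

where $f^X$ is the density of interest, $g_m$ is a known biasing function and $\mu_m$ is a normalizing constant. Ramírez and Vidakovic (2010) proposed a wavelet estimator of $f^X$ and studied its consistency. The Fourier estimator of Efromovich (2004) needs only trigonometric functions, but theirs needs the values of a scaling function $\phi$ at the data. They observe that, apart from the Haar case, the usual scaling functions have no closed form, and they turn to the algorithm of Daubechies and Lagarias (1992). This algorithm multiplies one matrix for each binary digit of the argument. We ask how far this computational part of their method can be improved.

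The question has also arisen in numerical software. Thompson et al. (2020) contrast Daubechies scaling functions with the elementary functions, whose circuit complexity is well understood, and call for either new algorithms or hardness results. We know of no earlier hardness result for this problem.

The closest earlier work concerns products in groups. Barrington (1989) showed that products in a nonsolvable finite group can simulate Boolean formulas, and Robinson (1993) proved the analogue for nonabelian free groups. By contrast, the word problem of a finitely generated solvable linear group has constant-depth threshold circuits (König and Lohrey, 2018). Arithmetic formulas can be simulated by $3\times3$ matrices (Ben-Or and Cleve, 1992), and approximately by $2\times2$ matrices (Bringmann et al., 2018). In the last two results the matrices are chosen freely. A wavelet supplies just two fixed matrices, usually irrational, and their products are seen only through rounded values of $\phi$.

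Here we classify all continuous, compactly supported orthonormal scaling functions with real algebraic filters. The four-tap Daubechies function can be evaluated in constant depth, like the cosine. For each of the others, any method of evaluation can be used, with constant overhead in depth, to multiply arbitrary integer matrices of a fixed size. In this sense the Daubechies–Lagarias algorithm is optimal. The results concern the cost of computing many digits, and do not bear on the statistical rate of the estimator.

Section 2 describes the model of computation and states the classification. Section 3 extends the lower bound to the stratified estimator, and Section 4 gives examples. Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2 Evaluation of the scaling function

Throughout, $\phi$ is real, continuous and compactly supported, $\int\phi=1$, the integer translates of $\phi$ are orthonormal, and

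$$\phi(x)=\sum_{k=0}^{\ell}a_k\phi(2x-k),\qquad a_0a_\ell\ne0,\tag{1}$$

with real algebraic $a_k$. In the usual notation, $a_k=\sqrt2\,h_k$. Write

$$a(z)=\sum_k a_kz^k=(1+z)^pq(z),\qquad q(-1)\ne0,\qquad r=\deg q,$$

so that $p$ is the number of vanishing moments. By D4 we mean the four-tap Daubechies function or its mirror image.

The translates of $\phi$ that matter at $x\in[0,1]$ form the vector

$$v(x)=(\phi(x),\phi(x+1),\dots,\phi(x+\ell-1))^\top.$$

Let $T_d=(a_{2i+d-j})_{0\le i,j<\ell}$ for $d=0,1$. For a binary word $w=d_1\dots d_n$, put $0.w=\sum_i d_i2^{-i}$ and $T_w=T_{d_1}\cdots T_{d_n}$. Iterating (1) gives the Daubechies–Lagarias identity

$$v(0.w+2^{-n}x)=T_wv(x).\tag{2}$$

**Definition.** Let $0<\varepsilon\le1$. An *$\varepsilon$-evaluator* is a sequence of maps $O_n$ from $\{0,1\}^n$ to vectors of dyadic numbers with $O(n)$ bits such that, for all large $n$,

$$\|O_n(w)-v(0.w)\|_\infty\le2^{-\varepsilon n}$$

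for at least $\varepsilon2^n$ words $w$. An *evaluator* is a $1$-evaluator.

We measure cost by Boolean circuits with NOT gates and with AND, OR and majority gates of unbounded fan-in. Depth corresponds to parallel time. All circuit families are nonuniform, so they may contain precomputed tables and constants.

A problem is in $\mathrm{TC}^0$ if it has circuits of constant depth and polynomial size. It *reduces* to $O$ if it has such circuits when gates computing $O$ are also allowed. The class $\mathrm{TC}^0$ contains sums and products of polynomially many integers, division with remainder, and Chinese remaindering (Hesse et al., 2002). It contains lookup in tables of polynomial size. Through Taylor polynomials, it also contains the $n$-digit evaluation of a fixed analytic function on a compact interval (Reif and Tate, 1992).

A *formula problem* is the evaluation, at $n$-bit integers, of a bounded number of arithmetic formulas of depth $O(\log n)$, with binary gates $+,\times$ and constants $0,\pm1$. Multiplying $n$ matrices of a fixed size with $n$-bit integer entries is a formula problem. Conversely, every formula problem reduces to the $3\times3$ case (Ben-Or and Cleve, 1992).

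On inputs in $\{0,1\}$, these problems make up the class $\mathrm{GapNC}^1$ (Caussinus et al., 1998). They include $\mathrm{NC}^1$, the class of Boolean formulas of logarithmic depth. It is a standard conjecture that $\mathrm{TC}^0\ne\mathrm{NC}^1$.

**Theorem 2.1.** *Let $\phi$ be a continuous, compactly supported orthonormal scaling function with a real algebraic filter.*

*(i) Some evaluator reduces to a formula problem.*

*(ii) If $\phi$ is D4, some evaluator is in $\mathrm{TC}^0$.*

*(iii) If $\phi$ is not D4, then for every $\varepsilon\in(0,1]$, every formula problem reduces to every $\varepsilon$-evaluator. In particular, no $\varepsilon$-evaluator is in $\mathrm{TC}^0$ unless $\mathrm{TC}^0=\mathrm{NC}^1$.*

Part (i) is the Daubechies–Lagarias algorithm, and part (iii) is the matching lower bound. For circuits without majority gates we obtain an unconditional size bound.

**Theorem 2.2.** *Let $\phi$ be as in Theorem 2.1, and suppose that $p\ge3$ or that $\phi$ is D4. Then majority reduces to every evaluator without the use of majority gates. Consequently there is $c>0$ such that, for each fixed $d$ and all large $n$, depth-$d$ circuits of AND, OR, NOT and parity gates need size at least $\exp(n^{c/d})$ to compute an evaluator.*

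Both theorems are proved in the Appendix.

## 3 Extension to stratified size-biased data

A statistician needs only weighted averages of values of $\phi$, taken at random points. This does not make the problem easier.

Fix a level $J\ge0$ and stratum sizes $N_1,\dots,N_M\ge1$, and let $\alpha_m=N_m/\sum_jN_j$. Let the observations $Y_{mi}\sim f_m^Y$ be independent. The projection estimator of Ramírez and Vidakovic, with a common level, is $\sum_k\hat c_k\phi_{J,k}$, where $\phi_{J,k}(y)=2^{J/2}\phi(2^Jy-k)$ and

$$\hat c_k=\sum_{m=1}^M\alpha_m\,\frac{\sum_i\phi_{J,k}(Y_{mi})/g_m(Y_{mi})}{\sum_i1/g_m(Y_{mi})},\qquad -\ell<k<2^J.\tag{3}$$

An *$\varepsilon$-implementation* is a sequence of maps that receive the observations truncated to $n$ binary digits and return $O(n)$ bits. For all large $n$, with probability at least $\varepsilon$, it must return all the coefficients (3) of the truncated sample to within $2^{-\varepsilon n}$.

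**Theorem 3.1.** *Let $\phi$ be as in Theorem 2.1 and different from D4. Fix $J$, the stratum sizes, any density $f^X$ on $[0,1]$, and biasing functions that are positive and real analytic on $(0,1)$ with $\mu_m<\infty$. Then, for every $\varepsilon\in(0,1)$, every formula problem reduces to every $\varepsilon$-implementation. Conversely, some $\varepsilon$-implementation reduces to a formula problem.*

**Remark.** Wavelet shrinkage leaves the coefficients at the coarsest level unchanged. The lower bound therefore applies to the smoothed estimator with a fixed common coarsest level, whatever the shrinkage rule.

The proof of Theorem 3.1 is deferred to the Appendix.

## 4 Examples

**Example 1.** Daubechies and Symmlet filters are spectral factors of rational polynomials, so they are algebraic. Theorem 2.1(iii) and Theorem 2.2 cover all of them with six or more taps. The six-tap Coiflet has $a_k\in\mathbb Q(\sqrt7)$ and is covered by Theorem 2.1(iii). Hence Theorem 3.1 applies to both wavelets named in the simulations of Ramírez and Vidakovic, and to their biasing functions $e^y$, $\sqrt y$, $y$, $y^{3/2}$ and $y^2$.

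**Example 2.** Consider a scheme with a bounded number of stages, working with polynomially many digits. Each stage may take polynomially many sums, products, quotients, integer parts, and values of fixed analytic functions on compact intervals. Such a scheme is in $\mathrm{TC}^0$. It suffices for D4, and for the Weierstrass function $\sum_k2^{-k/2}\cos(2^k\pi x)$.

Unless $\mathrm{TC}^0=\mathrm{NC}^1$, no such scheme computes $v$ for any other $\phi$ in Theorem 2.1, even on one percent of the arguments and however smooth $\phi$ is. This gives a precise meaning to the absence of a closed form.

**Example 3.** Orthonormality cannot be dropped. B-splines satisfy (1) with rational filters of every length. Being piecewise polynomial, they can be evaluated in $\mathrm{TC}^0$.

## 5 Concluding remarks

Among continuous, compactly supported orthonormal scaling functions with real algebraic filters, D4 can be evaluated in constant depth. All the others are exactly as hard as iterated matrix multiplication.

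There are three limitations. First, the hardness is in the number of digits. If a sample of size $N$ calls for only $O(\log N)$ digits, a table of polynomial size is enough. Second, a superpolynomial bound for constant-depth circuits with majority gates remains conditional. By Theorem 2.1, proving one is equivalent to proving one for iterated $3\times3$ matrix multiplication. Third, our reductions are nonuniform and use the algebraicity of the filter. We do not know whether either feature can be removed.

## 6 Appendix

### A. The group generated by the Daubechies–Lagarias matrices

We use the following standard facts (Daubechies, 1992, Chapters 5 and 6). Orthonormality gives

$$a(1)=2,\qquad a(z)a(1/z)+a(-z)a(-1/z)=4.\tag{4}$$

Thus $p\ge1$, $\ell$ is odd, and $a(z)$ and $a(-z)$ have no common zero.

Orthonormality also gives *Cohen's condition*: if a nonempty finite subset of the unit circle is cyclically permuted by squaring, and $a(-z)$ vanishes on it, then it equals $\{1\}$.

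Finally, $\ell\ge2p-1$. Since $\ell=p+r$ is odd, $r=0$ forces the discontinuous Haar function, and $r=1$ forces D4. So $r\ge2$ in Theorem 2.1(iii).

Let $\Pi_k$ be the space of complex polynomials of degree less than $k$. For a divisor $b$ of $a$ of degree $k\ge1$, define operators $B_0,B_1$ on $\Pi_k$ by

$$b(z)u(z)=(B_0u)(z^2)+z\,(B_1u)(z^2).\tag{5}$$

For $b=a$ these are $T_0,T_1$, acting on coefficient vectors. For $b=q$ we call them $A_0,A_1$. Since $a(z)(1-z)^p=(1-z^2)^pq(z)$,

$$T_d\big((1-z)^pu\big)=(1-z)^pA_du,\qquad u\in\Pi_r.\tag{6}$$

Protasov (2007) described the kernels and invariant subspaces of such operators in general. We give a short proof of what we need.

**Lemma 6.1.** *Let $C$ be multiplication by $z$ modulo $b(-z)$ on $\Pi_k$.*

*(i) $B_0$ and $B_1$ are invertible, and $B_0=B_1C$.*

*(ii) If $b(-x)=0$, then $b(x)\neq0$ and $(B_0u)(x^2)=\frac12b(x)u(x)$.*

*(iii) If $W$ is a proper nonzero subspace invariant under $B_0$ and $B_1$, then $b(-1)=0$ and every element of $W$ vanishes at $1$.*

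*Proof.* If $B_1u=0$, then $b(z)u(z)=b(-z)u(-z)$. By coprimality $b(-z)$ divides $u$, so $u=0$. Next, $Cu-zu$ is a constant multiple of $b(-z)$, so $b\,Cu$ and $zbu$ have the same odd part. This says that $B_1C=B_0$. Since $b(0)\ne0$, the operator $C$ is invertible, which proves (i). Taking even parts in (5) gives (ii).

In (iii), $W$ is invariant under $C$ by (i). It therefore consists of the multiples in $\Pi_k$ of a divisor $s$ of $b(-z)$, with $0<\deg s<k$. If $s(x)=0$, then by (ii) every element of $B_0W=W$ vanishes at $x^2$, so $s(x^2)=0$. The zeros of $s$ are thus nonzero and closed under squaring, and so they contain a cycle of roots of unity. By Cohen's condition, $s(1)=0$. □

The span of the vectors $v(x)$, $x\in[0,1]$, is invariant under $T_0$ and $T_1$. Their coordinate sums are not all zero, because $\int\phi=1$. By (iii), these vectors span the whole space. This is the known local linear independence of the translates (Lemarié, 1991).

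**Proposition 6.2.** *If $r\ge2$, the group $\Gamma=\langle T_0,T_1\rangle$ has no solvable subgroup of finite index.*

*Proof.* Suppose it has one. By (6), so does $G=\langle A_0,A_1\rangle$. This group is irreducible on $\Pi_r$, by Lemma 6.1(iii).

Let $G_0$ be the intersection of $G$ with the identity component of its Zariski closure. It is normal and has finite index $k$. By the Lie–Kolchin theorem it has a common eigenvector. The group $G$ permutes the common eigenspaces of $G_0$, so by irreducibility they span $\Pi_r$. Hence $G_0$ is simultaneously diagonalizable. It contains the $k$th power of every element of $G$.

In particular, $C=A_1^{-1}A_0$ is diagonalizable. Its minimal polynomial is proportional to $q(-z)$, so the zero set $\Lambda$ of $q(-z)$ has $r$ distinct elements. Their squares are also distinct, since $q(z)$ and $q(-z)$ are coprime. From now on, operators act on linear functionals from the right.

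*Step 1: all elements of $\Lambda$ have the same modulus.* Let $e_x(u)=u(x)$. Any $r$ such functionals at distinct points are linearly independent. Put $C'=A_0CA_0^{-1}$. By the definition of $C$ and Lemma 6.1(ii),

$$e_xC=xe_x,\qquad e_{x^2}C'=xe_{x^2},\qquad x\in\Lambda.$$

Suppose the moduli are not all equal. Choose among them a modulus $\varrho$ with $|\log\varrho|$ maximal, and let $S=\{x\in\Lambda:|x|=\varrho\}$. Then $S\ne\Lambda$, and $x^2\notin\Lambda$ for $x\in S$. Put

$$W=\operatorname{span}\{e_{x^2}:x\in S\},\quad V=\operatorname{span}\{e_x:x\in S\},\quad V'=\operatorname{span}\{e_x:x\in\Lambda\setminus S\}.$$

The space $W$ is a sum of full eigenspaces of $C'^k$. Since $C^k$ commutes with $C'^k$, it preserves $W$. The eigenvalues of $C^k$ on $V$ and on $V'$ are disjoint, so

$$W=(W\cap V)\oplus(W\cap V').$$

Linear independence gives $W\cap V'=0$. Because $|S|+1\le r$, it also gives $e_{x^2}\notin V$ for $x\in S$. This is a contradiction. Denote the common modulus by $\varrho$.

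*Step 2: $\varrho\ne1$.* Otherwise all zeros of the real polynomial $a$ lie on the unit circle. As $a(1)\ne0$, this gives $z^\ell a(1/z)=a(z)$. Then (4) becomes

$$a(z)^2-a(-z)^2=4z^\ell.$$

So the even and odd parts of $a$ are monomials, and $a=1+z^\ell$. Since $\ell\ge3$ is odd, this violates Cohen's condition.

*Step 3: $q$ is a binomial.* We combine the companion matrix $C$ with a pseudo-reflection, as in the theory of hypergeometric groups (Beukers and Heckman, 1989). Let $\lambda(u)$ be the coefficient of $z^{r-1}$ in $u$. If $\lambda(u)=0$, then $Cu=zu$, and (5) gives $A_0Cu=zA_1u$. This polynomial lies in $\Pi_r$, so it equals $CA_1u$. Thus

$$R=(A_0C)^{-1}CA_1\in G$$

is the identity on $\ker\lambda$, while $|\det R|=|\det C|^{-1}=\varrho^{-r}\ne1$.

The line $\mathbb C\lambda$ is therefore a full eigenspace of $R^k\in G_0$. Hence it is one of the common eigenspaces of $G_0$ in the dual space. So are the lines spanned by $\lambda C,\dots,\lambda C^{r-1}$.

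These $r$ lines are independent, since $(\lambda C^i)(z^j)$ equals $0$ for $i+j<r-1$ and $1$ for $i+j=r-1$. They are thus all the common eigenspaces. As $C$ permutes them, $\lambda C^r$ is a multiple of $\lambda$, and so $C^r$ is scalar. Therefore $q=q_0+q_rz^r$.

Because $r\ge2$, it follows that $a_1=pa_0$ and $a_{\ell-1}=pa_\ell$. The coefficient of $z^{\ell-1}$ in (4) now gives

$$0=a_0a_{\ell-1}+a_1a_\ell=2pa_0a_\ell,$$

which is impossible. □

Let $F=\mathbb Q(a_0,\dots,a_\ell)\subset\mathbb R$, and fix an integral basis $\omega_1,\dots,\omega_e$. Choose a positive integer $\nu$ such that the matrices $\nu T_d^{\pm1}$ have algebraic integer entries. Identifying $F^\ell$ with $\mathbb Q^\kappa$, where $\kappa=e\ell$, we regard $\Gamma$ as a subgroup of $GL_\kappa(\mathbb Z[1/\nu])$. For a prime $P\nmid\nu$, let $\Gamma_P$ be its image modulo $P$.

We use the following theorem of Nori (1987, Theorem 5.1). *If a finitely generated subgroup of $GL_\kappa(\mathbb Z[1/\nu])$ has Zariski closure $\mathbf G$, then for all large primes $P$ its image modulo $P$ contains every element of order $P$ of $\mathbf G(\mathbb F_P)$.*

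Call a prime $P\ge5$, $P\nmid\nu$, *good* if there is a homomorphism $\rho_P:SL_2(\mathbb F_P)\to\Gamma_P$ with kernel contained in $\{\pm I\}$.

**Lemma 6.3.** *If $r\ge2$, there is $c>0$ such that, for large $x$, at least $cx/\log x$ primes up to $x$ are good.*

*Proof.* By Proposition 6.2, the identity component of the Zariski closure $\mathbf G$ of $\Gamma$ is not solvable. A root subgroup of a Levi factor and its opposite give a nontrivial algebraic homomorphism $\rho:SL_2\to\mathbf G$, defined over some number field $F'$.

Reduce $\rho$ modulo a prime ideal of $F'$ of large prime norm $P$. The result is a nontrivial homomorphism $SL_2(\mathbb F_P)\to\mathbf G(\mathbb F_P)$. Its kernel is a proper normal subgroup, so it is contained in $\{\pm I\}$. Its image is generated by elements of order $P$, and so lies in $\Gamma_P$ by Nori's theorem. The prime ideal theorem for $F'$ gives the count. □

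### B. Proofs of the complexity bounds

In the next two lemmas, $O$ is an $\varepsilon$-evaluator and $\varepsilon'=\varepsilon^\ell/2$. Circuits may use $O$-gates, and their depth is bounded by a constant.

**Lemma 6.4.** *For all large $n$, a circuit of polynomial size outputs the rational matrix of $T_w$ exactly, for at least a fraction $\varepsilon'$ of the words $w\in\{0,1\}^n$.*

*Proof.* Let $\Delta(x_1,\dots,x_\ell)=\det[v(x_1),\dots,v(x_\ell)]$. We first show that $\Delta\ne0$ almost everywhere.

Since $v$ is continuous and its values span, $\Delta$ has no zero on some product of intervals of length $\eta>0$. For $u\ne0$, the set $Z_u=\{x:u^\top v(x)=0\}$ must miss one of these intervals, so its measure is at most $1-\eta$. By (2), its part in the dyadic interval indexed by $w$ is a rescaled copy of $Z_{T_w^\top u}$, and $T_w^\top u\ne0$. Thus $Z_u$ has relative measure at most $1-\eta$ in every dyadic interval. By the density theorem it is null, and Fubini's theorem proves the claim.

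By uniform continuity, there is then $\delta>0$ such that $|\Delta(0.b_1,\dots,0.b_\ell)|<\delta$ has probability at most $\varepsilon'$ for independent, uniform and sufficiently long words $b_j$.

Take the $b_j$ of length $Kn$, where the integer constant $K$ is chosen below, and take $w$ uniform and independent of them. By Jensen's inequality, $O$ is accurate on all of $wb_1,\dots,wb_\ell$ with probability at least $\varepsilon^\ell=2\varepsilon'$. We may therefore fix words $b_j$ with $|\Delta|\ge\delta$ for which this happens for at least a fraction $\varepsilon'$ of the $w$. For these $w$, the identity

$$T_w=[v(0.wb_1),\dots,v(0.wb_\ell)]\,[v(0.b_1),\dots,v(0.b_\ell)]^{-1}$$

gives the real matrix $T_w$ with error $O(2^{-\varepsilon Kn})$. The inverse is bounded and can be precomputed.

It remains to remove the rounding error, which we do with the classical property of Pisot numbers. By Minkowski's theorem, $F$ contains a nonzero algebraic integer $\beta$ with $|\sigma\beta|<1$ for every embedding $\sigma$ other than the given one.

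Each entry $\xi$ of $\nu^nT_w$ is an algebraic integer whose conjugates have modulus at most $2^{O(n)}$. Hence, for some $j=O(n)$ independent of $w$ and $K$,

$$\big|\operatorname{Tr}_{F/\mathbb Q}(\beta^j\omega_i\xi)-\beta^j\omega_i\xi\big|<\tfrac14,\qquad i=1,\dots,e.$$

For $K$ large enough, we can compute $\beta^j\omega_i\xi$ to within $1/4$. Rounding then gives the traces exactly, since they are integers.

The matrix $(\operatorname{Tr}(\beta^j\omega_i\omega_{i'}))_{i,i'}$ is nonsingular, has $O(n)$-bit entries and does not depend on $w$. Its precomputed inverse recovers the coordinates of $\xi$ from the traces. All this arithmetic is in $\mathrm{TC}^0$. □

The next proof uses the randomization of group products of Babai (1987) and Kilian (1988), and fixes the random choices as in Adleman (1978).

**Lemma 6.5.** *For every large good prime $P$ and every $L\ge1$, a circuit of size polynomial in $P$ and $L$ computes $X_1\cdots X_L$ up to sign, for all $X_1,\dots,X_L\in SL_2(\mathbb F_P)$.*

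*Proof.* We work in $\Gamma_P$, whose order $\gamma$ is at most $P^{\kappa^2}$. Let $H$ be generated by

$$E_i=T_0^i(T_1T_0^{-1})T_0^{-i},\qquad0\le i<\gamma.$$

This subgroup is normal with cyclic quotient. It contains the image of $\rho_P$, because $SL_2(\mathbb F_P)$ is perfect. As $T_0^\gamma=I$, the word $d_0\dots d_{\gamma-1}$ has product $E_0^{d_0}\cdots E_{\gamma-1}^{d_{\gamma-1}}$.

*Step 1: random words have nearly uniform products.* Let $Q=\prod_i\frac12(I+E_i)$ act in the left regular representation of $H$. Let $u$ be a unit vector with coordinate sum zero, and put $\delta=(1-\|Qu\|^2)^{1/2}$.

Apply the factors of $Q$ one at a time. The step $u'\mapsto\frac12(u'+E_iu')$ moves $u'$ by $\frac12\|E_iu'-u'\|$, and lowers its squared norm by the square of that amount. So each step moves the vector by at most $\delta$, and

$$\|E_iu-u\|\le2\delta+2\gamma\delta\le4\gamma\delta.$$

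Every $h\in H$ is a product of at most $\gamma$ generators, whence $\|hu-u\|\le4\gamma^2\delta$. Averaging over $h$ gives $1\le4\gamma^2\delta$.

It follows that the product of a uniform word of length $j\gamma$ is within $\sqrt\gamma\exp(-j/(32\gamma^4))$ of the uniform law on $H$, in total variation. Choose a length $k=j\gamma$, polynomial in $P$ and $L$, that makes this at most $\varepsilon'/(2L)$.

*Step 2: one random trial.* Choose $s_0,\dots,s_L$ independently and uniformly in $H$, and put

$$h_i=s_{i-1}^{-1}\rho_P(X_i)s_i.$$

Then $(s_0,h_1,\dots,h_L)$ is uniform on $H^{L+1}$. Independently, for each $i$ and each $h\in H$, choose $w_i(h)$ uniformly among the words of length $k$ with product $h$. If there is no such word, use any fixed word of length $k$.

Apply Lemma 6.4 to the concatenation $w_1(h_1)\cdots w_L(h_L)$, and reduce its output modulo $P$ to obtain a matrix $Z$. By Step 1, the joint law of the pairs $(h_i,w_i(h_i))$ is within $\varepsilon'/2$ of that of independent uniform words together with their products. Hence

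$$\Theta=Z(h_1\cdots h_L)^{-1}$$

equals $I$ with probability at least $\varepsilon'/2$. Moreover, $\Theta$ is independent of $s_0$. With $X=X_1\cdots X_L$,

$$s_0Zs_L^{-1}=(s_0\Theta s_0^{-1})\rho_P(X).$$

If this matrix equals $\rho_P(X')$ for some $X'$, the trial votes for $\pm X'$. Otherwise it abstains. The correct answer receives the vote with probability at least $\varepsilon'/2$.

A vote for a given wrong answer $\pm X'$ means that $s_0\Theta s_0^{-1}\in\rho_P(\pm X'X^{-1})$. The law of $s_0\Theta s_0^{-1}$ is invariant under conjugation by $H$. So the distinct conjugates of $\pm X'X^{-1}$ in $PSL_2(\mathbb F_P)$ give disjoint events of equal probability.

There are at least $P$ such conjugates, since this simple group acts faithfully on them and has an element of order $P$. Each wrong answer thus has probability at most $1/P$, which is at most $\varepsilon'/4$ for large $P$.

*Step 3: fixing the choices.* Take the plurality of $O(L\log P)$ independent trials. There are at most $P^{3L}$ inputs and $P^3$ answers. By Hoeffding's inequality and a union bound, some outcome of all the random choices makes the plurality correct on every input. Build that outcome into the circuit.

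The maps from $X_i$ to $w_i(h_i)$, and from $Z$ to the vote, are then tables of polynomial size. Counting the votes is in $\mathrm{TC}^0$. □

**Proof of Theorem 2.1.**

(i) Round $T_0$, $T_1$ and $v(0)$ to $Kn$ binary digits. For a large constant $K$, this changes $T_wv(0)$ by at most $2^{-n-1}$. Clear the denominators, multiply the matrices along a balanced tree, and round the result.

(ii) For D4, both matrices preserve the flag $(1-z)^2\Pi_1\subset(1-z)\Pi_2\subset\Pi_3$. They are therefore triangular in a common real basis. An entry of a product of $n$ triangular $3\times3$ matrices is a sum of $O(n^2)$ products of $n$ numbers, one for each monotone sequence of indices. After rounding as in (i), this can be computed in $\mathrm{TC}^0$.

(iii) We use an integral variant of the squaring construction of Bringmann et al. (2018). Let $\Phi$ be a formula of depth $O(\log n)$. Choose a power $t$ of $3$, with polynomially many bits, that exceeds $2|\Phi|$ on all $n$-bit inputs. Put

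$$U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}t&0\\0&t^{-1}\end{pmatrix}.$$

For an integer $\theta$ and a matrix $X\in SL_2(\mathbb Z)$ with second column $(b,d)^\top$, direct multiplication gives

$$S_\theta(X):=D^{-1}X\begin{pmatrix}1&0\\-\theta t^2&1\end{pmatrix}X^{-1}D
=\begin{pmatrix}1-\theta t^2bd&\theta b^2\\-\theta t^4d^2&1+\theta t^2bd\end{pmatrix}.$$

Thus $S_\theta(X)\in SL_2(\mathbb Z)$, and $X\equiv U(x)\pmod t$ implies $S_\theta(X)\equiv U(\theta x^2)\pmod t$.

Take $\theta=(t+1)/2$. If $X\equiv U(x)$ and $Y\equiv U(y)$ modulo $t$, then

$$XY\equiv U(x+y),\qquad S_\theta(XY)S_{-\theta}(X)S_{-\theta}(Y)\equiv U(xy)\pmod t.$$

By induction on the formula we obtain $X_\Phi\in SL_2(\mathbb Z)$ with $X_\Phi\equiv U(\Phi)\pmod t$.

This matrix is a product of $L\le17^{\operatorname{depth}\Phi}=n^{O(1)}$ factors. Each factor is either $U(\pm x_i)$ for an input $x_i$, or a constant matrix in $SL_2(\mathbb Z[1/3])$ with polynomially many bits. So the entries of $X_\Phi$ have polynomially many bits.

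Let $B$ be the product of the two entries in the second column of $X_\Phi$. Then $B\equiv\Phi\pmod t$, and $B$ is unchanged when $X_\Phi$ changes sign. Lemma 6.5 therefore computes $B$ modulo any large good prime.

By Lemma 6.3, polynomially many such primes, each at most $n^{O(1)}$, have product greater than $2|B|$ for all inputs. Treat these primes in parallel and recover $B$ by Chinese remaindering. Its residue of least absolute value modulo $t$ is $\Phi$. □

**Proof of Theorem 2.2.**

Suppose $p\ge3$. By the Strang–Fix identities, $\sum_i(x+i)^j\phi(x+i)$ is constant for $j=0,1,2$, and equals $1$ for $j=0$. Hence

$$Q(x)=\sum_{i=0}^{\ell-1}i^2\phi(x+i)$$

is a monic quadratic on $[0,1]$, and

$$Q(x+y)-Q(x)-Q(y)+Q(0)=2xy,\qquad 0\le x,y<\tfrac12.$$

Thus four calls to an evaluator at $2n+O(1)$ digits, a bounded number of additions and a rounding multiply two $n$-digit numbers. These operations need no majority gates. Majority in turn reduces to multiplication without them (Chandra et al., 1984).

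For D4 we have $q=q_0+q_1z$, with $\{q_0,q_1\}=\{(1\pm\sqrt3)/4\}$. The values of $\phi$ at the half-integers give

$$v(0)-2v(\tfrac12)+v(1)=-\tfrac12(1,-2,1)^\top.$$

Let $w$ have length $n$, begin with $0$, and contain $s$ ones. With $x=0.w$, equations (2) and (6) give

$$\phi(x)-2\phi(x+2^{-n-1})+\phi(x+2^{-n})=-\tfrac12q_0^{\,n-s}q_1^{\,s}.$$

Since $|q_0|\ne|q_1|$, three calls at $O(n)$ digits and a comparison with a constant decide whether $s$ exceeds a given threshold.

Finally, majority on $n$ bits requires size $\exp(n^{\Omega(1/d)})$ in depth $d$ with AND, OR, NOT and parity gates (Razborov, 1987; Smolensky, 1987). Arguments can be padded with zeros, so the bound transfers to all large input lengths. □

**Proof of Theorem 3.1.**

Consider an $\varepsilon$-implementation. Choose a compact interval $I\subset(0,1)$ that, for all large $n$, contains the whole truncated sample with probability at least $1-\varepsilon/2$.

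By independence and averaging, we can fix in $I$ all truncated observations except $Y_{11}$ so that the following holds. The set $A$ of values of $Y_{11}$ whose truncation lies in $I$ and produces a correct output has probability at least $\varepsilon/2$.

Since $Y_{11}$ has a density, $A$ has Lebesgue measure at least some $\varepsilon_1>0$ independent of $n$. It therefore has relative measure at least $\varepsilon_1$ in some cell $[k_02^{-J},(k_0+1)2^{-J})$.

For a word $w$ of length $n-J$, give the remaining observation the value $y=2^{-J}(k_0+0.w)$. Then (3) reads

$$\hat c_k=\alpha_1\frac{\phi_{J,k}(y)+b_kg_1(y)}{1+b\,g_1(y)}+b_k',$$

where $b\ge0$, $b_k$ and $b_k'$ do not depend on $w$ and are bounded uniformly in $n$.

The function $g_1$ can be evaluated on $I$ in $\mathrm{TC}^0$. So whenever $y\in A$, we can solve for $\phi_{J,k}(y)$ with error $O(2^{-\varepsilon n})$. Since

$$\phi_{J,k_0-i}(y)=2^{J/2}\phi(0.w+i),$$

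this gives an $\varepsilon_2$-evaluator with $\varepsilon_2=\min(\varepsilon_1,\varepsilon/2)$. Theorem 2.1(iii) now applies.

For the converse, choose $I$ to contain the truncated sample with probability at least $\varepsilon$. On that event, (3) is computed from Theorem 2.1(i), the values of the $g_m$ on $I$, and a bounded number of arithmetic operations. □
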